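# How Much Does One Firm Matter? A Short Proof of Asymptotic Normality for the Regression of Conditional Efficiency Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bădin, Daraio and Simar (2010) regress the ratios of conditional to unconditional FDH efficiency scores on environmental factors. They state a central limit theorem for this regression and deduce subsampling confidence intervals. We give a short proof of the limit theorem, based on deleting one firm from the sample. It holds in every dimension, with the bias coefficients taken at their finite-sample values. We assume bounded inputs, outputs and density, enough mass near the frontiers, small variation of the frontier within a bandwidth, a smooth regression model and nonrandom bandwidths. The frontier need not be differentiable. The printed statements cannot be proved in general: in an explicit model, fixed bias coefficients fail when there are five or more inputs and outputs in total, and the coverage of the intervals tends to zero when there are three or more. With a continuous density, negligible frontier variation and positive limiting variance, we prove both printed statements for one input and one output at the recommended bandwidth rates, and in every dimension for a smaller regression bandwidth.

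**Keywords:** conditional efficiency, free disposal hull, Efron–Stein inequality, kernel regression, subsampling

**JEL Classification:** C12, C14, D24

## 1 Introduction and Basic Notation

A conditional efficiency score compares a firm with producers operating in a similar environment (Cazals et al., 2002; Daraio and Simar, 2005). Its ratio to the ordinary score shows how much that environment restricts production. Bădin, Daraio and Simar (2010), hereafter BDS, estimate the mean $\tau(z)$ of this ratio in environment $z$ by smoothing ratios of free disposal hull (FDH) estimates. With $p$ inputs, $q$ outputs, $r$ environmental factors and bandwidth $h$, their main result, numbered (3.8) and (A.9) in their paper, is

$$\sqrt{nh^r}\Big(\hat\tau_n-\tau(z)-n^{-\kappa}\mu-h^2(B+n^{-\kappa}C^z)\Big)\xrightarrow{\mathcal L}\mathcal N(0,V),\qquad \kappa=\frac{4}{(r+4)(p+q)}.\tag{1.1}$$

They infer that subsampling gives consistent confidence intervals; see also Bădin et al. (2014).

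The difficulty is that the estimated ratios are dependent. The sketch in BDS starts from their limit law and argues that each is asymptotically correlated with at most two others. This step cannot stand as written. All pairs have the same covariance, by exchangeability, and one efficient firm can be the benchmark of many others. The closest rigorous work we know is Kneip et al. (2015) on means of efficiency estimates, extended to conditional estimates by Daraio et al. (2018). These papers work out biases, variances and covariances under smoothness conditions on the frontier, and show that the bias can dominate.

Our proof needs neither the limit law of a score nor an expansion of the frontier. Deleting a firm matters only at points that it alone dominates. The box between such a point and the firm is then empty, so it is probably small. This yields one inequality and two elementary integrals, and the Efron–Stein inequality finishes the argument. The use of that inequality for random hulls comes from Reitzner (2003), who treated convex hulls. Empty dominating regions are the standard tool for FDH estimators (Park et al., 2000). Reiß and Selk (2017) and Last and Molchanov (2022) obtain related variance formulas for Poisson boundary models by other methods.

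The statement itself needs care. BDS do not list their regularity conditions, and they identify the finite-sample bias with its limit. Under the conditions of Section 2, we prove (1.1) for all $p,q,r$ and all $h\to0$ with $nh^r\to\infty$, with bounded nonrandom sequences as bias coefficients. The version with fixed coefficients then reduces to a deterministic condition, which can fail. The subsampling claim can fail too. We therefore do not prove either claim in its unrestricted printed form.

Put $d=p+q\ge2$. The data are iid vectors $W_i=(U_i,Z_i)$, where $U_i=(X_i,Y_i)$ lies in a cube $Q=[0,M]^d$ and $Z_i\in\mathbb R^r$. Let $\mathcal P$ be their support, $\Psi^{z}$ its section at $z$, and $\Psi$ the support of $U$. For $u=(x,y)$ and $u'=(x',y')$, write $u\preceq u'$ if $x'\le x$ and $y'\ge y$. The box $[u,u']$ consists of the points between them in this order. We set
$$H(u)=\operatorname{Prob}(U\succeq u),\qquad H(u|z)=\operatorname{Prob}(U\succeq u\mid Z=z).$$
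The norm $\|\cdot\|$ on $Q$ is the maximum norm, and $\mathcal B(z,s)$ is a closed Euclidean ball in $\mathbb R^r$. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 gives the assumptions, Section 3 the results, and Section 4 the counterexample. Section 5 concludes. The limit theorem is proved in Appendix A.1.

## 2 Efficiency Measures and Regularity Conditions

### 2.1 Farrell scores and their ratios

The output scores are
$$\lambda(u)=\sup\{\lambda>0:(x,\lambda y)\in\Psi\},\qquad \lambda(u|z)=\sup\{\lambda>0:(x,\lambda y)\in\Psi^z\}.$$
The ratio $R_i=\lambda(U_i|Z_i)/\lambda(U_i)$ lies in $(0,1]$. Let $\tau(z)$ and $\sigma^2(z)$ be its mean and variance given $Z_i=z$.

From now on $z$ is fixed. As in BDS, the conditional scores use a bandwidth $b=c_bn^{-1/(r+4)}$, and the regression uses a bandwidth $h\to0$ with $nh^r\to\infty$. Both are nonrandom.

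**Assumption 1.** $(U,Z)$ has a bounded density $f$. The sets $\Psi$ and $\Psi^{z'}$ are freely disposable in $Q$: with any point $u'$, they contain every $u\in Q$ with $u\preceq u'$. Near $z$, the density $f_Z$ is positive and $C^1$, $\tau$ is $C^2$, and $\sigma^2$ is continuous.

**Assumption 2.** For all $u\in Q$ and all $z'$ near $z$,
$$H(u|z')\ge c\operatorname{vol}\{v\in\Psi^{z'}:v\succeq u\},\qquad H(u)\ge c\operatorname{vol}\{v\in\Psi:v\succeq u\}.$$

**Assumption 3.** There is a sequence $\omega=\omega_n=O(n^{-\kappa})$ such that, for $u\in Q$ and $z',z''\in\mathcal B(z,h+b)$ with $|z'-z''|\le2b$,
$$u\preceq u'\in\Psi^{z'}\ \text{ and }\ \|u-u'\|\ge\omega\quad\Longrightarrow\quad u\in\Psi^{z''}.$$

The last assumption serves only to make the bias coefficient converge.

**Assumption 4.** $\omega_n=o(n^{-\kappa})$, and the restriction of $f$ to $\mathcal P$ is continuous at each point of $\Psi^z\times\{z\}$.

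### 2.2 What do the assumptions require?

BDS take their rates of convergence from Park et al. (2000) and Jeong et al. (2010). Assumptions 2 and 3 are uniform conditions of the kind behind those rates: positive density at the frontier, and a localization error no larger than the estimation error.

Assumption 2 holds if the conditional and marginal densities are bounded below where the corresponding score lies in $[1,1+\delta_0]$, for some $\delta_0>0$. Indeed, each output ray meets the dominating set in a segment ending at the frontier. In polar coordinates, this band carries at least a fraction $1-(1+\delta_0)^{-q}$ of the segment's volume.

Assumption 3 holds with $\omega=0$ if $\Psi^{z'}$ is constant near $z$, whatever its shape. For a single output, it also holds if the production functions have input slopes bounded below by a positive constant and vary by $O(n^{-\kappa})$ between the environments concerned. Appendix A.3 treats frontiers that are Lipschitz in the environment, without the second inequality of Assumption 2.

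## 3 Nonparametric Estimation

### 3.1 Estimators of the scores

For a radius $\rho\in\{b,\infty\}$, let
$$\hat\lambda_{\rho,i}=\max\Big\{\min_{k\le q}Y_j^k/Y_i^k:\ X_j\le X_i,\ |Z_j-Z_i|\le\rho\Big\}.$$
This is the conditional FDH estimator when $\rho=b$ and the ordinary one when $\rho=\infty$. Their targets are $\lambda_{b,i}=\lambda(U_i|Z_i)$ and $\lambda_{\infty,i}=\lambda(U_i)$. The estimated ratio is $\hat R_i=\hat\lambda_{b,i}/\hat\lambda_{\infty,i}\in(0,1]$.

### 3.2 Limit law of the regression estimator

Let $K$ be a bounded symmetric density supported in the unit ball, and put $t_i=(Z_i-z)/h$. Take $\phi(t)=1$ for the Nadaraya–Watson estimator, or $\phi(t)=(1,t^\top)^\top$ for the local linear one. With $[\cdot]_1$ denoting the first coordinate,
$$\hat\tau_n=\Big[\hat S^{-1}\frac1{nh^r}\sum_iK(t_i)\phi(t_i)\hat R_i\Big]_1,\qquad \hat S=\frac1{nh^r}\sum_iK(t_i)\phi(t_i)\phi(t_i)^\top .$$
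Set $\hat\tau_n=0$ if $\hat S$ is singular. Let $a_n=\sqrt{nh^r}$, $S_n=\mathbb E\hat S$ and $L_n(t)=K(t)[S_n^{-1}\phi(t)]_1$. The smoothing bias and the first-stage bias are
$$h^2B_n=h^{-r}\,\mathbb E\big[L_n(t_1)(R_1-\tau(z))\big],\qquad n^{-\kappa}\mu_n=h^{-r}\,\mathbb E\big[L_n(t_1)(\hat R_1-R_1)\big].$$

**Theorem 1.** *Under Assumptions 1–3, $B_n$ converges to a finite limit $B$, $\mu_n$ is bounded, and*
$$a_n\big(\hat\tau_n-\tau(z)-n^{-\kappa}\mu_n-h^2B_n\big)\xrightarrow{\mathcal L}\mathcal N(0,V),\qquad V=\frac{\sigma^2(z)}{f_Z(z)}\int K^2.\tag{3.1}$$

This is (1.1) with the first-stage bias kept whole, where BDS expand it as $n^{-\kappa}(\mu+h^2C^z)$. By Slutsky's lemma, (1.1) holds with given fixed constants if and only if
$$a_n\big\{n^{-\kappa}(\mu_n-\mu-h^2C^z)+h^2(B_n-B)\big\}\to0.\tag{3.2}$$
Thus, under Assumptions 1–3, every true instance of the printed formula follows from Theorem 1 and the nonrandom condition (3.2).

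**Proposition 1.** *Under Assumptions 1–4, if $h=O(b)$, then $\mu_n$ converges to a finite limit $\mu$.*

The proof is in Appendix A.2. If $a_n=O(n^\kappa)$, then $h=O(b)$ and $a_nh^2=O(1)$, so (3.2) follows. Hence **under Assumptions 1–4, (1.1) holds exactly as printed whenever $nh^r=O(n^{2\kappa})$**. For $d=2$, this includes the rate $h\asymp n^{-1/(r+4)}$ recommended by BDS.

### 3.3 Subsampling confidence intervals

Let $h=c_hn^{-\gamma}$ with $0<\gamma<1/r$, and let $m\to\infty$ with $m/n\to0$. On each subset of $m$ observations, compute the estimator $\hat\tau_m^*$ with the bandwidths for sample size $m$. Let $q^*_\alpha$ be the $\alpha$-quantile of $\hat\tau_m^*-\hat\tau_n$ over these subsets, and put
$$I_n=\Big[\hat\tau_n-\frac{a_m}{a_n}q^*_{1-\alpha/2},\ \hat\tau_n-\frac{a_m}{a_n}q^*_{\alpha/2}\Big].$$
For $\gamma=1/(r+4)$, this is the interval (3.16) of BDS. Write $\beta_n=n^{-\kappa}\mu_n+h^2B_n$.

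**Theorem 2.** *Suppose that Assumptions 1–4 hold and $V>0$.*

*(i) If $\gamma=(1-2\kappa)/r$, then $\operatorname{Prob}(\tau(z)\in I_n)\to1-\alpha$. For $d=2$ this value of $\gamma$ is $1/(r+4)$, so the BDS interval is consistent.*

*(ii) If $\gamma=1/(r+4)$, $d\ge3$ and $\mu\ne0$, then $\operatorname{Prob}(\tau(z)\in I_n)\to0$.*

*Proof.* We follow Politis and Romano (1994), keeping track of the bias. Let $G_n(t)$ be the fraction of subsets with $a_m(\hat\tau^*_m-\tau(z)-\beta_m)\le t$. Its mean tends to $\Phi(t/\sqrt V)$ by Theorem 1. It is also the average, over all orderings of the sample, of a mean of $\lfloor n/m\rfloor$ independent indicators computed on disjoint blocks. Its variance is therefore at most $1/\lfloor n/m\rfloor$, and its quantiles converge in probability.

Since $a_m/a_n\to0$, we have $a_m(\hat\tau_n-\tau(z))=a_m\beta_n+o_p(1)$. Hence
$$a_mq^*_\alpha=a_m(\beta_m-\beta_n)+\sqrt V\,\Phi^{-1}(\alpha)+o_p(1).$$
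The interval covers $\tau(z)$ exactly when $a_mq^*_{\alpha/2}\le a_n(\hat\tau_n-\tau(z))\le a_mq^*_{1-\alpha/2}$. By Theorem 1, this has probability
$$\Phi\big(\Phi^{-1}(1-\tfrac\alpha2)-\Delta_n\big)-\Phi\big(\Phi^{-1}(\tfrac\alpha2)-\Delta_n\big)+o(1),\qquad \Delta_n=\frac{(a_n+a_m)\beta_n-a_m\beta_m}{\sqrt V}.$$

In case (i), $a_nn^{-\kappa}$ is constant and $a_nh^2$ is a multiple of $n^{(4/d-2)/r}$. By Proposition 1, $a_n\beta_n$ converges, so $\Delta_n\to0$. In case (ii), $a_n\beta_n\sim c_h^{r/2}\mu\,n^{2/(r+4)-\kappa}$, and the exponent is positive. Then $a_m\beta_m=o(a_n\beta_n)$ and $|\Delta_n|\to\infty$. ∎

The remainder in equation (3.13) of BDS does tend to zero, but in case (ii) it is much larger than the length of the interval. The remedy in (i), reducing the effective sample size until the bias no longer dominates, follows an idea of Kneip et al. (2015).

## 4 An Illustration

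Take $q=1$, $Q=[0,1]^d$, $Z$ uniform on $[0,1]^r$ and $z=(1/4,\dots,1/4)$. Let $g(x)=1-\sum_{k\le p}(1-x_k)$. If the first coordinate of $Z$ is below $1/2$, let $U$ be uniform on the simplex $\{u\in Q:y\le g(x)\}$. Otherwise let $U$ be uniform on $Q$.

Assumptions 1–4 hold with $\omega=0$. Near $z$ we have $R_i=g(X_i)$, so $V>0$ and $B_n=0$.

Condition on $Z_1\in\mathcal B(z,h)$ and put $\hat g=Y_1\hat\lambda_{b,1}$. The event $g(X_1)-\hat g>t$ occurs when two things happen:

- $Y_1<g(X_1)-t$, which has probability $(1-t)^d$;
- no other observation with $|Z_j-Z_1|\le b$ dominates $(X_1,g(X_1)-t)$.

The dominating set is a simplex of relative volume $t^d$. With $c_r$ the volume of the unit ball, it follows that
$$\mathbb E\big[g(X_1)-\hat g\mid Z_1\big]=\int_0^1(1-t)^d(1-c_rb^rt^d)^{n-1}\,dt.$$

Also $0\le\hat R_1-\hat g\le\log(\lambda_{\infty,1}/\hat\lambda_{\infty,1})$. This term contributes $O(n^{-3/4})$ to the bias: since $\Psi=Q$ has a greatest element, (A.4) can be used with $\theta=3/4$ in the proof of Lemma 2. We have $h^{-r}\mathbb EL_n(t_1)=1$. Substituting $t=s\bar\varepsilon$, where $\bar\varepsilon=(c_rnb^r)^{-1/d}$ is a constant multiple of $n^{-\kappa}$, gives
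$$\beta_n=-\Gamma(1+1/d)\,\bar\varepsilon+\Gamma(2/d)\,\bar\varepsilon^{\,2}+O(\bar\varepsilon^{\,3}+n^{-3/4}).$$

Now take $h=c_hn^{-1/(r+4)}$. Since $\mu<0$, the BDS interval has limiting coverage zero for every $d\ge3$. For $d\ge5$, we have $a_n\bar\varepsilon^{\,2}\asymp n^{(2-8/d)/(r+4)}\to\infty$, while $a_nh^2$ stays bounded. No fixed constants $\mu,B,C^z$ can then satisfy (1.1).

## 5 Conclusions

Under Assumptions 1–3, estimating the efficiency ratios shifts the regression estimator but does not change its limiting variance. To see this, it suffices to bound the effect of deleting one firm. Under the further conditions of Theorem 2, whether subsampling succeeds is decided by the size of the shift. We have not treated data-driven bandwidths or subsample sizes, partial frontiers, or intervals when $V=0$.

## A Appendix

### A.1 Proof of Theorem 1

We use the Efron–Stein inequality in the following form (Efron and Stein, 1981; Boucheron et al., 2013, Theorem 3.1). If $T$ is a square-integrable function of independent variables $W_1,\dots,W_n$, and each $T^{(j)}$ is a square-integrable function of the variables other than $W_j$, then
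$$\operatorname{Var}T\le\sum_j\mathbb E(T-T^{(j)})^2.$$

Throughout, $n$ is large, $z'\in\mathcal B(z,h)$ and $J_i=\mathbb 1(|Z_i-z|\le h)$. Both radii are treated together, with
$$\varepsilon=(nb^r)^{-1/d}\asymp n^{-\kappa},\quad A(z')=\bigcup_{|z''-z'|\le b}\Psi^{z''}\qquad\text{if }\rho=b,$$
$$\varepsilon=n^{-1/d}=o(n^{-\kappa}),\quad A(z')=\Psi\qquad\text{if }\rho=\infty.$$
The set $A(z')$ is compact and freely disposable.

Say that $W_j$ *covers* $(u,z')$ if $U_j\succeq u$ and $|Z_j-z'|\le\rho$. Let $\pi=\pi(u,z')$ be the probability of this event. For $u\in Q$, it vanishes unless $u\in A(z')$.

Write $u^s=(x,e^sy)$. Then
$$\log\hat\lambda_{\rho,i}=\int_0^\infty\mathbb 1\big\{(U_i^s,Z_i)\text{ is covered by some }W_j,\ j\ne i\big\}\,ds.\tag{A.1}$$
The same formula gives $\log\lambda_{\rho,i}$ if the event is replaced by $U_i^s\in\Psi^{Z_i}$ (for $\rho=b$) or $U_i^s\in\Psi$ (for $\rho=\infty$).

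Averaging such integrals over firm $i$ leads to the measure
$$\nu(E)=\mathbb E\Big[J_1\int_0^\infty\mathbb 1\{(U_1^s,Z_1)\in E\}\,ds\Big]$$
on $Q\times\mathcal B(z,h)$. Its density is bounded:
$$\bar f(u,z')=\int_0^\infty f(x,e^{-s}y,z')e^{-qs}\,ds\le\sup f/q.$$

**Lemma 1.** *If $u\in Q$ and $u\preceq u'\in A(z')$, then*
$$e^{-n\pi(u,z')/8}\le C\exp\big(-c\,\varepsilon^{-d}\operatorname{vol}[u,u']\big).\tag{A.2}$$

*Proof.* For $\rho=\infty$, the box lies in $\Psi$, so $\pi\ge c\operatorname{vol}[u,u']$ by Assumption 2.

Let $\rho=b$. If $\|u-u'\|<2\omega$, then $\varepsilon^{-d}\operatorname{vol}[u,u']$ is bounded and (A.2) is trivial. Otherwise, Assumption 3 puts the half-size box $[u,(u+u')/2]$ inside $\Psi^{z''}$ for every $z''\in\mathcal B(z',b)$. Integrating Assumption 2 over that ball gives $\pi\ge cb^r\operatorname{vol}[u,u']$. ∎

We integrate (A.2) in two ways. Let $\eta=(-1,\dots,-1,1,\dots,1)$, with $p$ negative entries, and define the *depth* of $u\in A(z')$ as
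$$\delta(u)=\max\{\delta\ge0:u+\delta\eta\in A(z')\}.$$
Each line parallel to $\eta$ meets $A(z')$ in a segment, and $\delta$ measures the distance to its upper end. Taking $u'=u+\delta(u)\eta$ and integrating along these lines gives
$$\int_{A(z')}e^{-n\pi/8}\,du\le C\int_0^\infty e^{-c(\delta/\varepsilon)^d}\,d\delta\le C\varepsilon.\tag{A.3}$$
Next fix $u'\in A(z')$ and $\theta\in(0,1)$. Since $e^{-x}\le x^{-\theta}$,
$$\int_{u\preceq u'}e^{-n\pi/8}\,du\le C\int_{[0,M]^d}\Big(\frac{\varepsilon^d}{s_1\cdots s_d}\Big)^{\theta}ds\le C\varepsilon^{d\theta}.\tag{A.4}$$

**Lemma 2** (mean error). $\ \mathbb E\,J_1\big|\log\hat\lambda_{\rho,1}-\log\lambda_{\rho,1}\big|\le Ch^r\varepsilon.$

*Proof.* Compare the indicators in (A.1) for the estimator and for its target. They differ in two cases.

First, an attainable point may be left uncovered. This has probability $(1-\pi)^{n-1}\le e^{-n\pi/8}$, and its $\nu$-integral is at most $Ch^r\varepsilon$ by (A.3).

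Second, when $\rho=b$, a point of $A(z')\setminus\Psi^{z'}$ may be covered. By Assumption 3, such points have depth less than $\omega$, so their $\nu$-measure is at most $Ch^r\omega\le Ch^r\varepsilon$. ∎

Let the superscript $(n)$ indicate that $W_n$ has been deleted, with the bandwidths unchanged. For $i<n$, put
$$D_{\rho,i}=J_i\min\big\{1,\ \log\hat\lambda_{\rho,i}-\log\hat\lambda_{\rho,i}^{(n)}\big\}\ge0.$$

**Lemma 3** (effect of one firm). $\ \mathbb E\big(\sum_{i<n}D_{\rho,i}\big)^2\le Ch^r\varepsilon^{1/2}.$

*Proof.* By (A.1), $D_{\rho,i}$ is at most $J_i$ times the length of the set of $s>0$ for which $W_n$ alone covers $(U_i^s,Z_i)$. Define
$$G=\int\mathbb 1\{W_n\text{ covers }(u,z')\}\,e^{-n\pi(u,z')/4}\,d\nu(u,z').$$
Two points with covering probabilities $\pi,\pi'$ are both missed by $W_3,\dots,W_{n-1}$ with probability at most
$$(1-\max(\pi,\pi'))^{n-3}\le e^{-n\pi/4}e^{-n\pi'/4}.$$
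Since $W_1$ and $W_2$ are independent, Fubini's theorem gives $\mathbb ED_{\rho,1}D_{\rho,2}\le\mathbb EG^2$. Likewise $\mathbb ED_{\rho,1}^2\le\mathbb ED_{\rho,1}\le\mathbb EG$.

By (A.3) and $xe^{-x/4}\le8e^{-x/8}$,
$$n\,\mathbb EG=\int n\pi\,e^{-n\pi/4}\,d\nu\le Ch^r\varepsilon.$$
If $W_n$ covers $(u,z')$, then $u\preceq U_n\in A(z')$ and $z'\in\mathcal B(z,h)\cap\mathcal B(Z_n,\rho)$. So (A.4) gives $G\le C\min(h,\rho)^r\varepsilon^{d\theta}$ almost surely. Therefore
$$\mathbb E\Big(\sum_{i<n}D_{\rho,i}\Big)^2\le n\,\mathbb EG+n^2\,\mathbb EG^2\le Ch^r\varepsilon\,\big(1+n\min(h,\rho)^r\varepsilon^{d\theta}\big).\tag{A.5}$$
For both radii, $n\min(h,\rho)^r\le\varepsilon^{-d}$. Take $\theta=1-1/(2d)$. ∎

*Proof of Theorem 1.* The matrix $S_n$ tends to the nonsingular matrix $f_Z(z)\int K\phi\phi^\top$, and $\hat S-S_n=O_p(1/a_n)$. By symmetry of $K$, $L_n\to K/f_Z(z)$ uniformly. In particular $|L_n(t_i)|\le CJ_i$.

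For $R,R'\in(0,1]$ we have $|R-R'|\le\min\{1,|\log R-\log R'|\}$. Lemma 2 therefore gives
$$\mathbb E\,J_1(\hat R_1-R_1)^2\le\mathbb E\,J_1|\hat R_1-R_1|\le Ch^rn^{-\kappa},\tag{A.6}$$
so $\mu_n$ is bounded.

Let $T=\sum_iL_n(t_i)(\hat R_i-R_i)$. Deleting $W_n$ changes $T$ by at most
$$C\Big(J_n|\hat R_n-R_n|+\sum_{i<n}D_{b,i}+\sum_{i<n}D_{\infty,i}\Big).$$
The Efron–Stein inequality, symmetry, (A.6) and Lemma 3 yield
$$\operatorname{Var}T\le Cnh^r\,n^{-\kappa/2}=o(a_n^2).\tag{A.7}$$

The rest is ordinary kernel regression. By (A.6), Chebyshev's inequality and the continuity of $\tau$,
$$a_n^{-2}\sum_iK(t_i)\phi(t_i)(\hat R_i-\tau(z))=o_p(1).$$
The difference $\hat\tau_n-\tau(z)$ is the first coordinate of $\hat S^{-1}$ times this vector. Replacing $\hat S$ by $S_n$ thus costs $o_p(1/a_n)$, and
$$a_n(\hat\tau_n-\tau(z))=\frac1{a_n}\sum_iL_n(t_i)(R_i-\tau(z))+\frac T{a_n}+o_p(1).$$
By (A.7), $T/a_n=a_nn^{-\kappa}\mu_n+o_p(1)$. The first term is a sum of iid variables bounded by $C/a_n$. It has mean $a_nh^2B_n$ and variance tending to $V$, so Lindeberg's theorem gives (3.1).

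Finally, $B_n$ converges by Taylor expansion of $\tau$. The linear term vanishes exactly for the local linear estimator. For the Nadaraya–Watson estimator it is $h^2$ times a convergent sequence, because $K$ is symmetric and $f_Z$ is $C^1$. ∎

### A.2 The limit of the bias coefficient

We prove Proposition 1. Take $\rho=b$, so that $\varepsilon=c_b^{-r/d}n^{-\kappa}$. Since $h=O(b)$, applying Assumption 3 a bounded number of times along segments extends it to all pairs in $\mathcal B(z,h+b)$, still with $\omega=o(\varepsilon)$. In particular, $\Psi^{z'}$ and $A(z')$ differ from $\Psi^z$ by sets of volume $o(\varepsilon)$.

Replacing $\hat R_1$ by $\hat\lambda_{b,1}/\lambda(U_1)$ changes it by at most $\log(\lambda_{\infty,1}/\hat\lambda_{\infty,1})$. By Lemma 2, this changes the bias by $O(n^{-1/d})=o(\varepsilon)$. The difference $\hat\lambda_{b,1}/\lambda(U_1)-R_1$ is the integral of the difference of the indicators in (A.1), with weight $e^s/\lambda(U_1)=1/\lambda(U_1^s)$. With the bounded function $w=\bar f/\lambda$ on $\Psi$, we obtain
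$$n^{-\kappa}\mu_n=-\int L_n(t)\int_{\Psi^z}\big(1-\pi(u,z+ht)\big)^{n-1}w(u,z+ht)\,du\,dt+o(\varepsilon).\tag{A.8}$$

Index the lines parallel to $\eta$ by $\zeta\in\eta^\perp$, and let $v=v(\zeta)$ be the upper end of the line in $\Psi^z$. Write $u=v-\varepsilon\ell\eta$, so that $du=\sqrt d\,\varepsilon\,d\ell\,d\zeta$. Put
$$F_v(\delta)=\operatorname{vol}\{u'\in\Psi^z:u'\succeq v-\delta\eta\}\ge\delta^d.$$

By free disposability, the points $v$ form a Lipschitz graph over $\eta^\perp$. By Rademacher's theorem, it has a tangent hyperplane for almost every $\zeta$. There $F_v(\delta)/\delta^d\to k(v)\in[1,\infty]$ as $\delta\to0$, where $k(v)$ is the volume that the hyperplane cuts from the rescaled orthant. If $k(v)=\infty$, this is Fatou's lemma. If $k(v)<\infty$, the limit set is a simplex, free disposability confines the dominating set to a box of side $O(\delta)$, and bounded convergence applies.

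Fix $\ell>0$. For large $n$ and $z''\in\mathcal B(z,h+b)$, translation by $\omega\eta$ and Assumption 3 give
$$F_v(\varepsilon\ell-\omega)\le\operatorname{vol}\{u'\in\Psi^{z''}:u'\succeq u\}\le F_v(\varepsilon\ell+\omega).$$
Hence $n\pi\to\Lambda(v)\ell^d$. Here $\Lambda(v)=c_rf(v,z)k(v)$ if $k(v)<\infty$, by continuity of $f$, and $\Lambda(v)=\infty$ otherwise, by Assumption 2.

The lower bound above holds for every $u\in\Psi^z$ with $\varepsilon\ell\ge\omega$. It gives $n\pi\ge c(\ell-1)_+^d$, so the integrand of (A.8) is dominated. Moreover, $w(u,z+ht)$ tends to a limit $w_0(v)$, since $\bar f(u,z+ht)\to\bar f(v,z)$ and $\lambda$ is monotone along the line. Dominated convergence now yields
$$\mu_n\to\mu=-\frac{\sqrt d\;\Gamma(1+1/d)}{c_b^{r/d}f_Z(z)}\int w_0(v)\,\Lambda(v)^{-1/d}\,d\zeta.\qquad∎$$

### A.3 Frontiers that are Lipschitz in the environment

The same proof covers frontiers that move at first order with the environment.

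**Proposition 2.** *Keep Assumption 1 and let $h=O(b)$. Suppose that the support $\mathcal Z$ of $Z$ is compact and convex, that $f_Z$ is bounded below on it, and that the first inequality of Assumption 2 holds on all of $\mathcal Z$. Suppose also that, for some $L$, all $u\in Q$ and all $z',z''\in\mathcal Z$,*
$$u\preceq u'\in\Psi^{z'}\ \text{ and }\ \|u-u'\|\ge L|z'-z''|\quad\Longrightarrow\quad u\in\Psi^{z''}.$$
*If $d\ge4$, the conclusions of Theorem 1 hold. If $d=3$, or if $d=2$ and $r\le3$, they hold with $n^{-\kappa}\mu_n=O(b)$ in place of $\mu_n=O(1)$.*

*Proof.* Put $s=\min(b,n^{-1/(d+r)})$, and use $\varepsilon=(ns^r)^{-1/d}\ge s$ for both radii. In Lemma 1, choose $z_1\in\mathcal B(z',\rho)$ with $u'\in\Psi^{z_1}$. If $\|u-u'\|\ge2L\varepsilon$, the half-size box lies in $\Psi^{z''}$ for all $z''\in\mathcal Z\cap\mathcal B(z',\rho)\cap\mathcal B(z_1,s)$. This set has volume at least $cs^r$, so (A.2) holds.

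The proof of Lemma 2 now gives the bound $Ch^r(\varepsilon+b)$. By (A.5), we still have $\operatorname{Var}T=o(a_n^2)$ provided that $nb^r\varepsilon^{1+d\theta}\to0$ for some $\theta<1$.

For $d\ge4$, we have $s\asymp b$ and $b=O(\varepsilon)$ with $\varepsilon\asymp n^{-\kappa}$, so this condition holds. For $d<4$, we have $\varepsilon=n^{-1/(d+r)}=o(b)$. The condition then becomes $4/(r+4)<(d+1)/(d+r)$, that is, $(3-d)r<4$. ∎
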